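\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Uniqueness Theorems for Tomographic Phase Retrieval with an Unknown Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tomographic phase retrieval of a discrete $n\times n\times n$ object when the mask that codes the diffraction patterns is itself unknown. Earlier work shows that $n+1$ patterns suffice if the mask is random and exactly known. We prove that, for large $n$, $n/2+n^{9/10}$ patterns in random directions almost surely determine both a random phase mask and any given object occupying at least two slices, up to explicit unavoidable ambiguities. For almost every object and $n\ge 80$, $\lceil n/4\rceil+11$ patterns suffice, and the unknown mask need not be random. The latter count is optimal up to the additive constant.
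\end{abstract}

\maketitle

\section{Introduction}

In diffractive imaging with X-rays or electrons, a three-dimensional object is illuminated from several directions and only far-field intensities are recorded. A random mask placed behind the object compensates for the lost phases \cite{F12}. In the discrete Born model, Fannjiang \cite[Theorem 5.8]{F22} showed that $n+1$ coded diffraction patterns almost surely determine an $n\times n\times n$ object up to a global phase, provided that none of its projections is supported on a line. The sequel \cite{F24} amends the reduction of \cite{F22} by requiring the voxel values to have a nonzero sum, and extends the theory to strong phase objects. Both papers assume that the mask is known exactly.

A fabricated mask is rarely known exactly, and joint recovery of object and mask is set as a goal at the end of \cite[Section 4]{F22}. The known results of this kind concern other geometries. Fannjiang and Liao \cite{FL} assume a rough estimate of the mask phases and, for complex objects, a second mask that is exactly known. In blind ptychography \cite{FC,BEE,BCE} the mask is scanned across a fixed image. In blind gain and phase calibration \cite{BPGD,LLB} the data retain their phases. In tomography the mask stays in place, and it multiplies a different unknown projection in each exposure.

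We therefore ask: do the diffraction patterns determine the object when nothing is known about the mask, and how many are needed?

We show that fewer than $n+1$ are needed. For large $n$, and for \emph{every} object with at least two nonzero slices, $n/2+n^{9/10}$ random directions determine the object and a random phase mask (Theorem \ref{main1}). For $n\ge 80$, \emph{every} nowhere vanishing mask and almost every object, $\lceil n/4\rceil+11$ patterns suffice (Theorem \ref{main2}). More than $n/4$ are necessary even if the mask and all phases are given (Remark \ref{lower}). In both theorems a competing mask may have arbitrary nonzero amplitudes and phases, and each pattern need only be known up to its own exposure factor.

Section \ref{sec:discrete} sets up the discrete model and examines how a projection depends on its direction. Section \ref{sec:patterns} recalls what one pattern determines and lists the inherent ambiguities. In Section \ref{sec:unique} we first reduce the problem to computed tomography (CT), then bound the number of projections needed for CT, and finally prove the two theorems. Section \ref{sec:conclude} contains closing remarks.

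\section{Discrete tomography}\label{sec:discrete}

We use the model of \cite{AS,F22}. Let $\Z_n$ be the set of $n$ consecutive integers starting at $-\lfloor n/2\rfloor$, and let $p=2n-1$, so that $\Z_p=\{1-n,\dots,n-1\}$. An \emph{object} is a complex function on $\Z_n^3$, extended by zero. Its \emph{slices} are its restrictions to the planes $z=\mathrm{const}$. An \emph{array} is a function of the pixels $c=(c_1,c_2)\in\Z_p^2$, and arrays are multiplied pixelwise. A \emph{column} is a set $c_1=\mathrm{const}$ and a \emph{row} is a set $c_2=\mathrm{const}$.

With the Dirichlet kernel $D_p(s)=p^{-1}\sum_{l\in\Z_p}e^{2\pi\im ls/p}$, the three families of projections are the arrays
\begin{align*}
f_{x(\alpha,\beta)}(c)&=\sum_{x,y,z} f(x,y,z)\,D_p(\alpha x+c_1-y)\,D_p(\beta x+c_2-z),\\
f_{y(\alpha,\beta)}(c)&=\sum_{x,y,z} f(x,y,z)\,D_p(\alpha y+c_1-x)\,D_p(\beta y+c_2-z),\\
f_{z(\alpha,\beta)}(c)&=\sum_{x,y,z} f(x,y,z)\,D_p(\alpha z+c_1-x)\,D_p(\beta z+c_2-y),
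\end{align*}
where $|\alpha|,|\beta|\le1$. Unless stated otherwise, a direction $t$ is of the form $z(\alpha,\beta)$. We attach to it the pair
\[
w=w_t=(u,v)=(e^{2\pi\im\alpha/p},e^{2\pi\im\beta/p}),\qquad w^q=u^{q_1}v^{q_2}.
\]
We call $t$ \emph{generic} over a field $E\subset\C$ if $u,v$ are algebraically independent over $E$.

The \emph{twin} of an object or array is $\wt f=\overline{f(-\,\cdot)}$. Since $D_p$ is real and even, taking twins commutes with all projections. For even $n$ the twin of an object lives on the reflected cube. Our lemmas hold for it with the same proofs.

Let $\omega=e^{2\pi\im/p}$, $e_k(c)=\omega^{k\cdot c}$ and $\wh h(k)=\sum_c h(c)\omega^{-k\cdot c}$. The \emph{frequencies} of $h$ are the $k\in\Z_p^2$ with $\wh h(k)\ne0$. A nonzero vector supported on $n$ consecutive integers has at most $n-1$ vanishing Fourier coefficients, and hence at least $n$ nonvanishing ones. Using this twice gives:
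\begin{itemize}
\item[(F)] A nonzero slice has at least $n$ frequencies on each of at least $n$ lines $k_1=\mathrm{const}$, and likewise for lines $k_2=\mathrm{const}$. In particular it has at least $n^2$ frequencies.
\end{itemize}

Write $\wh f(k,z)$ for the transform of the slice at height $z$. The Fourier slice theorem \cite{AS}, which follows by expanding $D_p$, reads
\begin{equation}\label{slice}
\wh{f_t}(k)=\sum_z \wh f(k,z)\,w^{zk},\qquad k\in\Z_p^2 .
\end{equation}

\subsection{Dependence on the direction}

By \eqref{slice}, $f_t=\sum_{q\in\Z^2}F_q\,w^q$ is a Laurent polynomial in $w$ whose coefficients $F_q$ are arrays. For $q\neq0$, the frequencies of $F_q$ are the $k$ such that $zk=q$ and $\wh f(k,z)\ne0$ for some $z$. They lie on the line through $0$ and $q$, and their number is at most
\[
d=\max_{q\ne0}\#\{k\in\Z_p^2:\ jk=q\text{ for some integer } 0<|j|\le n\}.
\]
Here $j$ divides a nonzero integer of size at most $n^2$, so $d=n^{o(1)}$ by the divisor bound.

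\begin{lem}\label{class}
Suppose that $f$ has a nonzero slice at a height $z_0\ne0$.

{\rm(i)} There is a set $Q\subset z_0\Z_p^2\setminus\{0\}$ of at least $n^2/60$ pairwise non-parallel vectors such that, for $q\in Q$, the array $F_q$ is nonzero, has at most $30$ frequencies, and vanishes at no more than $30p$ pixels.

{\rm(ii)} If the polynomials $f_t(c)$, $c\in Z$, span a space of dimension at most one, then $|Z|\le C_0$, an absolute constant.
\end{lem}

\begin{proof}
(i) At most $4j$ lines through $0$ have a primitive lattice vector of sup norm $j$, and each contains at most $2(n-1)/j$ nonzero points of $\Z_p^2$. The lines with $j\le n/16$ thus contain at most $n(n-1)/2$ such points. By (F), at least $n^2/2$ nonzero frequencies of the slice lie on the other lines. On each of those, the points of $\Z_p^2$ have the form $lk_0$ with $k_0$ primitive and $|l|\le15$. Pick one frequency $k\neq0$ on each such line that carries one, and put $z_0k$ in $Q$.

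The corresponding $F_q$ is a nonzero Laurent polynomial in $\omega^{k_0\cdot c}$ with exponents $0<|l|\le15$, so it has at most $30$ roots. Each value of $k_0\cdot c$ modulo $p$ is taken at $p$ pixels.

(ii) Let $Z$ be nonempty, and let $B$ be the set of $\delta$ modulo $p$ with $|\sum_{c\in Z}\omega^{\delta\cdot c}|>|Z|/60$. By Parseval's identity, $|B|\le3600p^2/|Z|$. Call $q\in Q$ bad if two distinct frequencies of $F_q$ differ by an element of $B$ modulo $p$. Their difference is parallel to $q$, and a residue class has at most four representatives of sup norm below $p$. So at most $4|B|$ vectors $q$ are bad. For the others, expanding the square gives
\[
\sum_{c\in Z}|F_q(c)|^2\ge\frac{|Z|}{2p^2}\|F_q\|^2 .
\]
By hypothesis all restrictions $F_q|_Z$ are multiples of one unit vector $\chi$ supported on $Z$, so the left side is $|\langle F_q,\chi\rangle|^2$. The $F_q$, $q\in Q$, are orthogonal. By Bessel's inequality at most $2p^2/|Z|$ of them are not bad. Hence $n^2/60\le14402p^2/|Z|$.
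\end{proof}

\begin{lem}\label{monomial}
Let $f,g$ be nonzero objects and $\sigma$ a nowhere vanishing array. If $g_t=\lambda(w)\,\sigma f_t$ identically in $w$ for a rational function $\lambda$, then $\lambda$ is a constant times a monomial.
\end{lem}

\begin{proof}
By (F) and \eqref{slice} there are non-parallel $k,k'$ such that $\wh{f_t}(k)$ and $\wh{f_t}(k')$ are nonzero Laurent polynomials in $w^k$ and $w^{k'}$ respectively. The Newton polygon of a common factor is parallel to both $k$ and $k'$, so it is a point. Thus the entries of $f_t$ have no common factor other than monomials, and the same holds for $g_t$. Write $\lambda$ in lowest terms. Its numerator divides every entry of $g_t$, and its denominator divides every entry of $f_t$.
\end{proof}

The next lemma says that projections of independent objects remain independent on a small fixed set of pixels. This set is the hyperbolic cross, familiar from Prony's method \cite{Sauer}.

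\begin{lem}\label{cross}
Let $N=dR^2+1<n^2$. There is a set $H\subset\Z_p^2\setminus\Z_n^2$ with $|H|\le N(1+\log N)$ and the following property. If $g^1,\dots,g^R$ are linearly independent objects that vanish on the plane $z=0$, then $g^1_t|_H,\dots,g^R_t|_H$ are linearly independent over the field of rational functions of $w$.
\end{lem}

\begin{proof}
Let $b=1+\max\Z_n$ and, reading pixels modulo $p$, put
\[
H=\{(b+i,b+j):\ 0\le i,j<p,\ (i+1)(j+1)\le N\}.
\]
Such a pixel could lie in $\Z_n^2$ only if $i,j\ge n-1$, which $N<n^2$ forbids.

A nonzero array with at most $N$ frequencies cannot vanish on $H$. Indeed, consider the points $(\omega^{k_1},\omega^{k_2})$, where $k$ runs over its frequencies. The standard monomials of their vanishing ideal span all functions on these points. Their exponents $(i,j)$ form a lower set of at most $N$ elements with $i,j<p$, so they satisfy $(i+1)(j+1)\le N$. Vanishing on $H$ would make the vector of Fourier coefficients, weighted by $\omega^{b(k_1+k_2)}$, annihilate all these monomials.

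Now let $S=\sum_i\varphi_i(w)g^i_t$, where the Laurent polynomials $\varphi_i$ are not all zero. Order exponents lexicographically. It suffices to show that $S\ne0$ and that its leading coefficient has at most $N$ frequencies. We have
\begin{equation}\label{Shat}
\wh S(k)=\sum_{z\ne0}\psi(k,z)w^{zk},\qquad \psi(k,z)=\sum_i\varphi_i\,\wh{g^i}(k,z).
\end{equation}
The leading exponents of the nonzero elements of $\operatorname{span}_\C(\varphi_i)$ form a set $\Gamma$ with $|\Gamma|\le R$. Call $k$ exceptional if $k=0$, or if $jk$ is a difference of two distinct elements of $\Gamma$ for some $0<|j|\le n$. At most $1+dR(R-1)$ values of $k$ are exceptional.

For any other $k$, the nonzero terms of $\wh S(k)$ in \eqref{Shat} have distinct leading exponents. Some $\psi(\cdot,z)$ is nonzero, and by (F) it is nonzero at $n^2$ or more values of $k$. Hence $S\ne0$. Let $q$ be its leading exponent. A non-exceptional frequency $k$ of the leading coefficient satisfies $q=\gamma+zk$ with $\gamma\in\Gamma$ and $z\ne0$, which leaves at most $dR$ choices. The total is at most $N$.
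\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

A \emph{mask} is a nowhere vanishing complex array. A \emph{random phase mask} is $\mu=e^{\im\phi}$, where the $\phi(c)$ are independent real random variables with densities. In the dark-field Born model \cite{F22}, the pattern in the direction $t$ is
\[
|\mathcal F(\mu f_t)(\zeta)|^2=\Big|\sum_{c\in\Z_p^2}\mu(c)f_t(c)e^{-2\pi\im c\cdot\zeta}\Big|^2,\qquad \zeta\in[-\tfrac12,\tfrac12]^2 .
\]
It is determined by its samples on the grid $(2p-1)^{-1}\Z_{2p-1}^2$. Let $\T$ be a known set of directions. An object $g$ and a mask $\nu$ \emph{fit the data} if, for some numbers $s_t>0$,
\[
|\mathcal F(\nu g_t)|^2=s_t\,|\mathcal F(\mu f_t)|^2,\qquad t\in\T .
\]

Call an array irreducible if its $z$-transform is irreducible up to a monomial factor. We use two known results.

\begin{prop}[\cite{Hayes}]\label{hayes}
If $h$ is irreducible and $|\mathcal F h'|=|\mathcal Fh|$, then $h'$ is a unimodular multiple of a translate of $h$ or of $\wt h$.
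\end{prop}

\begin{prop}[{\cite[Theorem 2]{F12}}]\label{irred}
If the support of $h$ is not contained in a line and $\mu$ is a random phase mask, then $\mu h$ is almost surely irreducible.
\end{prop}

Suppose that each $\mu f_t$ is irreducible and that its support meets all four sides of $\Z_p^2$. Then the translation in Proposition \ref{hayes} must be trivial. As in gain calibration \cite{BPGD}, we take $\rho=1/\nu$ as the unknown. Every pair that fits the data then satisfies
\begin{equation}\label{system}
g_t=\lambda_t\,\rho\,h_t,\qquad \lambda_t\in\C\setminus\{0\},\qquad h_t\in\{\mu f_t,\ \wt\mu\wt f_t\},\qquad t\in\T .
\end{equation}
We call the choice of $h_t$ the \emph{type} of $t$. Both the type and $\lambda_t$ may vary with $t$.

\subsection{Inherent ambiguities}

The data cannot distinguish $(f,\mu)$ from $(af,b\mu)$ for nonzero constants $a,b$. Nor can they distinguish it from $(a\wt f,b\wt\mu)$, when $\wt f$ is supported in $\Z_n^3$. Special objects have one more ambiguity.

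\begin{ex}\label{static-ex}
Let $f=\delta_{(0,0,0)}+\delta_{(0,0,1)}-\delta_{(0,0,-1)}$. In every direction of the three families, $f_t(0)=f(0,0,0)$, and the central voxel affects no other pixel. Doubling this voxel and halving $\mu(0)$ leaves every $\mu f_t$ unchanged.
\end{ex}

Call a pixel $c$ \emph{static} if $f_{z(\alpha,\beta)}(c)$ does not depend on $(\alpha,\beta)$, and let $\Sigma(f)$ be the set of static pixels. If $f$ has two nonzero slices, then $|\Sigma(f)|\le C_0$ by Lemma \ref{class}. A single voxel with $z\ne0$ has no static pixel. Hence $\Sigma(f)$ is empty for almost all values of $f$ on any prescribed support that meets two slices.

We write $(g,\nu)\sim(f,\mu)$ if there are constants $a,b\ne0$ such that
\[
g=af\ \text{ outside }\Sigma(f)\times\{0\},\qquad \nu=b\mu\ \text{ outside }\Sigma(f).
\]

\section{Uniqueness theorems}\label{sec:unique}

\subsection{Reduction to computed tomography}

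A set of directions is a \emph{CT set} if the projections in these directions determine every object. Our first theorem turns any CT set into a scheme that also determines the mask. Throughout this subsection $n$ exceeds a sufficiently large absolute constant.

\begin{thm}[Reduction to CT]\label{reduction}
Let $f$ have at least two nonzero slices, let $\mu$ be a mask, and let $\T_0$ be a CT set. Let $K$ be the field generated by $\omega$, the values of $f,\bar f,\mu,\bar\mu$, and the coordinates of $w_t$, $t\in\T_0$. Suppose that the coordinates of $w_t$, $t\in\T_1$, are algebraically independent over $K$, and that
\[
|\T_1|\ge|\T_0|+n^{8/9}.
\]
If an object $g$ and a mask $\nu=1/\rho$ satisfy \eqref{system} on $\T_0\cup\T_1$, then $(g,\nu)\sim(f,\mu)$ or $(g,\nu)\sim(\wt f,\wt\mu)$.
\end{thm}

For given $\lambda_t$ and given types, the system \eqref{system} is linear in $(g,\rho)$. We show that each generic direction removes many dimensions from its solution space (Lemma \ref{cut}). Once few dimensions are left, one of the equations must hold identically in the direction, and Lemma \ref{identity} solves that identity.

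We begin with a low-rank version of the fact that no matrix $L$ is similar to $L+I$.

\begin{lem}\label{comm}
Let $L,Y$ be complex $N\times N$ matrices, with $Y$ invertible. If $Y^{-1}LY-L-I$ has rank at most $s$, where $s\geq1$, then $\dim\ker L\le\sqrt{2Ns}$.
\end{lem}

\begin{proof}
Let $\kappa=\dim\ker L$. By induction $Y^{-j}LY^j-L-jI$ has rank at most $js$, so $\dim\ker(L+jI)\ge\kappa-js$. These eigenspaces are independent. Hence $N\ge\sum_{j\ge0}(\kappa-js)_+\ge\kappa^2/(2s)$.
\end{proof}

\begin{lem}\label{cut}
Let $f$ have at least two nonzero slices, and let $E\subset\C$ be a field containing $\omega$ and the values of $f$ and $\mu$. Let $W$ be a linear space of pairs $(g,\rho)$, each an object and an array, with a basis whose entries lie in $E$. Suppose that $(g,\rho)\mapsto\rho$ is injective on $W$, and that the pairs with $g$ supported in the plane $z=0$ form a subspace of dimension at most $C_0$.

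Let $t$ be generic over $E$, let $\lambda\in\C\setminus\{0\}$, and let $r$ be the codimension in $W$ of the solutions of $g_t=\lambda\rho\mu f_t$. Then
\begin{equation}\label{twobounds}
\dim W\le 4r+3p^{7/4}\qquad\text{and}\qquad \dim W\le A(r+1)^2,
\end{equation}
where $A=n^{o(1)}$ depends only on $n$.
\end{lem}

\begin{proof}
Replacing $\rho$ by $\rho\mu$, we may assume $\mu=1$.

\emph{The first bound.} Extend $\theta_1=u\partial_u$ and $\theta_2=v\partial_v$ to derivations of $E(u,v,\lambda)$ over $E$. Let $\Lambda_1,\Lambda_2$ be the Fourier multipliers with symbols $k_1,k_2$. By \eqref{slice}, every $g$ with values in $E$ satisfies
\[
\Lambda_2\theta_1g_t=\Lambda_1\theta_2g_t .
\]
This is the discrete form of John's equation \cite{John}.

Let $X$ be the matrix of $(g,\rho)\mapsto g_t-\lambda\rho f_t$ in the given basis of $W$. It has rank $r$. Differentiating a rank factorization shows that $\theta_1X$ and $\theta_2X$ have rank at most $2r$. In $\Lambda_1\theta_2X-\Lambda_2\theta_1X$ the object cancels. Therefore the operator
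\[
P\rho=\Lambda_2(a_1\rho)-\Lambda_1(a_2\rho),\qquad a_i=\theta_i(\lambda f_t),
\]
has rank at most $4r$ on the arrays $\rho$ that occur in $W$. It remains to show that $\dim\ker P\le3p^{7/4}$.

If $a_1$ and $a_2$ both vanish at pixels $c,c'$ with $f_t(c')\ne0$, then $f_t(c)/f_t(c')$ is killed by $\theta_1,\theta_2$ and so lies in $E$. By Lemma \ref{class}, $a_1$ and $a_2$ have at most $C_0$ common zeros. Away from these, the zero sets of the arrays $ja_1-a_2$ are disjoint for distinct $j$. Hence, for some integer $0\le j<\lceil\sqrt p\,\rceil$, the array $ja_1-a_2$ has at most $p^{3/2}+C_0$ zeros.

Let $Y$ be multiplication by $e_{(1,j)}$. It shifts frequencies by $(1,j)$, except for those that wrap around. So $Y^{-1}\Lambda_1Y-\Lambda_1-I$ has rank at most $p$, and $Y^{-1}\Lambda_2Y-\Lambda_2-jI$ has rank at most $jp$. It follows that $Y^{-1}PY-P$ differs from multiplication by $ja_1-a_2$ by an operator of rank at most $(j+1)p$.

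Let $b$ be the array $ja_1-a_2$ with its zeros replaced by ones. Lemma \ref{comm} applies to $L=b^{-1}P$ with $N=p^2$ and $s=3p^{3/2}$. It gives $\dim\ker P\le3p^{7/4}$.

\emph{The second bound.} Put $R=r+1$ and $N=dR^2+1$. If $N\ge n^2$, then $\dim W\le p^2\le4N$. Otherwise take $H$ from Lemma \ref{cross} and suppose that $\dim W\ge|H|+C_0+R$. Then $W$ contains $R$ pairs $(g^i,\rho^i)$ with entries in $E$ such that $\rho^i|_H=0$ and the $g^i$ remain independent when their slices $z=0$ are deleted.

Some nontrivial complex combination of these pairs solves $g_t=\lambda\rho f_t$. Hence the vectors $g^i_t|_H$ are linearly dependent. As $t$ is generic over $E$, their maximal minors vanish identically in $w$. The slice $z=0$ projects into $\Z_n^2$ and contributes nothing on $H$, so this contradicts Lemma \ref{cross}. In both cases the bound holds with $A=O(d\log n)$.
\end{proof}

\begin{lem}\label{identity}
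In Lemma \ref{monomial}, suppose that $f$ has at least two nonzero slices. Then $\lambda$ is constant, $\sigma$ is constant outside $\Sigma(f)$, and $g$ equals a nonzero multiple of $f$ outside $\Sigma(f)\times\{0\}$.
\end{lem}

\begin{proof}
Write $g_t=\sum G_qw^q$. After rescaling $\sigma$ we have $\lambda=w^{q_0}$, that is,
\[
G_{q+q_0}=\sigma F_q\qquad\text{for all }q .
\]

\emph{Step 1: $\sigma$ is essentially one Fourier mode.} Take $Q$ from Lemma \ref{class} and fix $q'\in Q\setminus\{-q_0\}$. Let $U$ and $V$ be the frequency sets of $F_{q'}$ and $G_{q'+q_0}$. Put $\Delta=U-U+V-V$ modulo $p$, so that $|\Delta|\le900d^2$.

Let $q\in Q\setminus\{-q_0\}$. If two distinct frequencies of $F_q$, or two of $G_{q+q_0}$, differ by an element of $\Delta$, then $q$ or $q+q_0$ lies on one of at most $4|\Delta|$ lines through $0$. This happens for at most $4|\Delta|(p+1)=n^{1+o(1)}$ elements of $Q$. Choose $q$ for which it does not happen, and consider
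\[
F_{q'}G_{q+q_0}=G_{q'+q_0}F_q .
\]
The frequency set of the left side is a disjoint union of translates of $U$, and that of the right side is a disjoint union of translates of $V$. By the choice of $q$, a translate on either side meets at most one translate on the other. So the two partitions coincide. Comparing coefficients on one block gives $G_{q'+q_0}=\gamma e_\ell F_{q'}$ for some $\gamma\ne0$ and $\ell\in\Z_p^2$. Thus $\sigma=\gamma e_\ell$ wherever $F_{q'}\ne0$, hence at all but $30p$ pixels at most.

For any $q\notin\{0,-q_0\}$, the array $G_{q+q_0}-\gamma e_\ell F_q=(\sigma-\gamma e_\ell)F_q$ has at most $2d$ frequencies and at most $30p$ nonzero pixels. For a nonzero array the product of these two counts is at least $p^2$. (This is the uncertainty principle of \cite{DS}; it follows from $p^2\|h\|_\infty\le\|\wh h\|_1$ and $\|\wh h\|_\infty\le\|h\|_1$.) Since $60d<p$,
\begin{equation}\label{mode}
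G_{q+q_0}=\gamma e_\ell F_q,\qquad q\notin\{0,-q_0\}.
\end{equation}

\emph{Step 2: $q_0=z\ell$ for every nonzero slice of $f$ with $z\ne0$.} Let $k$ be a frequency of this slice with $zk\notin\{0,-q_0\}$, and let $k'\in\Z_p^2$ be congruent to $k+\ell$ modulo $p$. By \eqref{mode}, $k'$ is a frequency of $G_{zk+q_0}$. So $zk+q_0=z'k'$ for some integer $|z'|\le n/2$, that is,
\[
(z'-z)k'=q_0-z(k'-k).
\]
The vector $k'-k$ takes at most four values. Each value that makes the right side nonzero allows at most $d$ choices of $k'$. Hence $k'-k=q_0/z$ for all frequencies of the slice, with at most $4d+2<n$ exceptions.

By (F), at least $n$ elements of $\Z_p$ then stay in $\Z_p$ when the first coordinate of $q_0/z$ is added to them. This coordinate therefore has modulus at most $n-1$, and so does the second. Since $q_0/z\equiv\ell$ modulo $p$, we get $q_0=z\ell$.

\emph{Step 3: $q_0=\ell=0$.} This is immediate from Step 2 if $f$ has two nonzero slices with $z\ne0$. Otherwise $f$ has exactly one, together with a nonzero slice at $z=0$. Then $F_{q'}$ is a single mode, so $\sigma=\gamma e_\ell$ everywhere. By (F), $G_{q_0}=\gamma e_\ell F_0$ has at least $n^2-1>d$ frequencies. Hence $q_0=0$, and $\ell=0$ by Step 2.

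Now \eqref{mode} gives $(\sigma-\gamma)F_q=0$ for all $q\ne0$, so $\sigma=\gamma$ outside $\Sigma(f)$. Moreover $(g-\gamma f)_t=(\sigma-\gamma)F_0$ does not depend on $t$. By \eqref{slice}, the slices of $g-\gamma f$ with $z\ne0$ are constant on $\Z_p^2$. They vanish at its corners, so they are zero. The remaining slice equals $(\sigma-\gamma)F_0$, which is supported in $\Sigma(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
Fix the $\lambda_t$ and $h_t$ of the given solution. For $S\subset\T_1$ let
\[
W_S=\{(g',\rho'):\ g'_t=\lambda_t\rho'h_t\text{ for all }t\in\T_0\cup S\},
\]
where $\rho'$ ranges over all arrays. Put $K_S=K(w_t:t\in S)$ and $E_S=K_S(\lambda_t:t\in\T_0\cup S)$. The space $W_S$ is defined over $E_S$ and contains $(g,\rho)$. Since $\T_0$ is a CT set, $\rho'$ determines $g'$, and $\dim W_S\le p^2$.

We shall use the following observation.
\begin{itemize}
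\item[(G)] If $E\supset K_S$ has transcendence degree $e<|\T_1\setminus S|$ over $K_S$, then some $t\in\T_1\setminus S$ is generic over $E$.
\end{itemize}
Otherwise, adjoining all these $w_t$ to $E$ would give transcendence degree at most $e+|\T_1\setminus S|<2|\T_1\setminus S|$ over $K_S$, contrary to the hypothesis. For $E=E_S$ we have $e\le|\T_0|+|S|$, so (G) applies as long as $2|S|<n^{8/9}$.

Start with a set $S=\{t,t'\}$ of two directions of the same type, and let $\varphi=f$ or $\wt f$ accordingly. If $(g',\rho')\in W_S$ and $g'$ is supported in $z=0$, then $g'_t=g'_{t'}$. So $\rho'$ is supported on the set $Z$ where $\lambda_t\varphi_t=\lambda_{t'}\varphi_{t'}$. For $c,c'\in Z$ we have $\varphi_t(c)\varphi_{t'}(c')=\varphi_t(c')\varphi_{t'}(c)$. By algebraic independence this is a polynomial identity, so $|Z|\le C_0$ by Lemma \ref{class}. Thus $W_S$ satisfies the hypotheses of Lemma \ref{cut}, and it continues to do so as $S$ grows.

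Now add to $S$, one at a time, directions that are generic over the current $E_S$. Apply Lemma \ref{cut} to $(f,\mu)$ or $(\wt f,\wt\mu)$, according to the type of the new direction. Each step lowers $D=\dim W_S$ by a number $r$ that satisfies \eqref{twobounds}.

While $D>6p^{7/4}$, the first bound gives $r\ge D/8$. This phase takes $O(\log n)$ steps. After that, while $D>4A$, the second bound gives $r\ge\frac12\sqrt{D/A}$, so $\sqrt D$ drops by at least $1/(4\sqrt A)$. This phase takes $O(\sqrt A\,p^{7/8})$ steps. So $|S|$ stays below $n^{7/8+o(1)}$, (G) applies at every step, and we reach $\dim W_S\le4A$.

Let $E$ be generated over $E_S$ by the values of $g$ and $\rho$. Since $(g,\rho)\in W_S$, the transcendence degree of $E$ over $K_S$ is at most $|\T_0|+|S|+4A$. By (G), a further direction $t$ is generic over $E$. The proportionality of $g_t$ and $\rho h_t$ is a system of polynomial equations in $w_t$ with coefficients in $E$, so it holds identically in $w$. Lemma \ref{identity}, applied to $f$ with $\sigma=\rho\mu$ or to $\wt f$ with $\sigma=\rho\wt\mu$, completes the proof.
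\end{proof}

\subsection{Small CT sets}

To apply Theorem \ref{reduction} we need a small CT set. We begin in two dimensions. For a function $a(x,z)$ with $x\in\Z_n$, and $u\ne0$, let $\Pi_ua\in\C^{\Z_p}$ be the vector with Fourier coefficients $\sum_z\wh a(k,z)u^{kz}$. The sum of its entries does not depend on $u$.

\begin{lem}\label{planar}
Let $1\le M\le n-1$, let $z$ range over $2M$ consecutive integers, and let $u_0,\dots,u_M$ be algebraically independent.

{\rm(i)} The map $a\mapsto(\Pi_{u_l}a)_{l=1}^M$ is onto the space of $M$-tuples of vectors with equal sums.

{\rm(ii)} The map $a\mapsto(\Pi_{u_l}a)_{l=0}^M$ is injective.
\end{lem}

\begin{proof}
All minors are Laurent polynomials in the $u_l$ over $\Q(\omega)$. So it suffices to verify each claim for one choice of nonzero complex $u_l$. Take $u_0=2$ and $u_l=ls$ for $l\ge1$, and let $s\to\infty$.

Up to scalars, exactly one nonzero vector $\eta^-$ on $\Z_n$ has vanishing Fourier coefficients at $k=1,\dots,n-1$, and its other coefficients are nonzero. Define $\eta^+$ likewise, with coefficients vanishing exactly at $k<0$.

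Let $a$ be a limit of unit vectors annihilated by $\Pi_{u_1},\dots,\Pi_{u_M}$, and consider the polynomials $\sum_z\wh a(k,z)\xi^{z-\min z}$, of degree at most $2M-1$. For $k>0$ the approximating polynomials have $M$ roots tending to infinity, so the limit has degree below $M$. For $k<0$ they have $M$ roots tending to zero, so the limit is divisible by $\xi^M$. Hence $a(\cdot,z)=b_z\eta^-$ for the upper $M$ values of $z$, and $a(\cdot,z)=b_z\eta^+$ for the lower $M$ values.

The equation at $k=0$ is a nontrivial relation among the $b_z$. By compactness of the Grassmannian, the kernel in (i) has dimension at most $2M-1$ for large $s$. The rank is then at least $2Mn-2M+1=M(p-1)+1$, which is the dimension of the target. This proves (i).

If also $\Pi_2a=0$, then $\sum b_z2^{kz}=0$ for $k=1,\dots,n-1$, the sum being over the lower values of $z$. This Vandermonde system forces those $b_z$ to vanish. The upper values are treated in the same way with $k<0$. So no unit limit vector exists, and (ii) holds for large $s$.
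\end{proof}

\begin{prop}\label{CT}
Let $n\ge2$ and $M=\lceil n/4\rceil$. If $u_0,\dots,u_M,v,u',v'$ are algebraically independent, then the $M+2$ directions with $w=(u_0,v),\dots,(u_M,v),(u',v')$ form a CT set. So do any $M+2$ directions all of whose coordinates $u,v$ are algebraically independent.
\end{prop}

\begin{proof}
Again it suffices to prove that the equations \eqref{slice} determine the object for one complex choice of the parameters. Keep the $u_l$, and take $(u',v')=(1,2)$ and $v=s$. Suppose that there is a unit vector $g$ in the kernel for arbitrarily large $s$. Split $\Z_n$ into a lower interval $I_-$ and an upper interval $I_+$, each of size at most $\lceil n/2\rceil\le\min(2M,n-1)$.

For fixed $k_2$, the function $a(x,z)=s^{k_2z}\sum_yg(x,y,z)\omega^{-k_2y}$ is annihilated by every $\Pi_{u_l}$. By Lemma \ref{planar}(ii), the norms of its restrictions to $I_+$ and $I_-$ are comparable, with constants independent of $s$. Thus $\sum_yg(x,y,z)\omega^{-k_2y}=O(1/s)$ if $k_2>0$ and $z\in I_+$, or if $k_2<0$ and $z\in I_-$.

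A limit point of the $g$ therefore has the form $b(x,z)\eta^\mp(y)$ for $z\in I_\pm$. Its projection at $w=(1,2)$ vanishes, so $\sum_{z\in I_-}\wh b(k_1,z)2^{k_2z}=0$ for all $k_1$ and $k_2=1,\dots,n-1$. Hence $b=0$ on $I_-$, and similarly on $I_+$. This contradicts $\|g\|=1$.
\end{proof}

\begin{rmk}\label{lower}
Any $m\le n/4$ projections consist of $mp^2<n^3$ numbers, so they annihilate some object $g\ne0$. All the objects $f+sg$, $s\in\C$, then produce the same data. More than $n/4$ patterns are thus always necessary.

The larger lower bound $n$ asserted in \cite[Theorem 5.5]{F22} treats the frequencies $k$ in \eqref{slice} separately. They are in fact coupled, because each slice is supported in $\Z_n^2$ while the projections are recorded on $\Z_p^2$.
\end{rmk}

\subsection{Arbitrary objects}

We can now state our first main result.

\begin{thm}\label{main1}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $f$ be any object with at least two nonzero slices, and let $\mu$ be a random phase mask. Let $\T$ consist of
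\[
m\ge n/2+n^{9/10}
\]
directions $z(\alpha_l,\beta_l)$, whose slopes are uniform on $[-1,1]$ and independent of each other and of $\mu$. Then, with probability one, every object $g$ and mask $\nu$ that fit the data satisfy
\[
(g,\nu)\sim(f,\mu)\qquad\text{or}\qquad(g,\nu)\sim(\wt f,\wt\mu).
\]
In particular, if $f$ has no static pixel, then $(g,\nu)=(af,b\mu)$ or $(a\wt f,b\wt\mu)$ for constants $a,b$.
\end{thm}

\begin{proof}
The field generated by $\omega$ and the values of $f,\bar f,\mu$ is countable. So the coordinates of the $w_t$ are almost surely algebraically independent over it. Then $f_t(c)=0$ only if $f_t(c)$ is the zero polynomial, which by Lemma \ref{class} happens for at most $C_0$ pixels. The support of $f_t$ thus meets all four sides of $\Z_p^2$ and is not contained in a line. By Propositions \ref{hayes} and \ref{irred}, almost surely every pair that fits the data satisfies \eqref{system}.

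The first $\lceil n/4\rceil+2$ directions form a CT set by Proposition \ref{CT}. Since $m\ge2(\lceil n/4\rceil+2)+n^{8/9}$ for large $n$, Theorem \ref{reduction} applies.
\end{proof}

\begin{rmk}
The hypothesis on $f$ is weaker than the one in \cite[Theorem 5.8]{F22}. The corresponding scheme there includes a direction parallel to the slices, along which a one-slice object projects into a line. Some hypothesis is needed: for an object in the plane $z=0$, only the product $\mu f$ enters the data.

If the mask and the exposures are known, so that $\nu=\mu$ and $s_t=1$, we recover the conclusion $g=e^{\im\theta}f$. Indeed, the twin alternative would make $\mu(c)\mu(-c)$ constant at all but $C_0$ pixels, an event of probability zero. In the other alternative both $\lambda$ and $\sigma$ in Lemma \ref{identity} are constant.
\end{rmk}

\subsection{Generic objects}

For almost every object we can reach the lower bound of Remark \ref{lower} up to a constant. We use the fact that $x(1,\gamma)$ and $y(1,\gamma)$ describe the same direction, read on two different pixel grids. Let $\xi=e^{2\pi\im\gamma/p}$, and let $S$ be the Fourier multiplier on $\C^{\Z_p}$ with symbol $\xi^l$, $l\in\Z_p$. For $j\in\Z_p$, column $j$ of $g_{x(1,\gamma)}$ has the Fourier coefficients
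\[
\sum_{x,z}g(x,x+j,z)\,\omega^{-lz}\xi^{lx}.
\]
Column $-j$ of $g_{y(1,\gamma)}$ is given by the same sum with $\xi^{l(x+j)}$ in place of $\xi^{lx}$. Hence every object, and every twin of an object, satisfies
\begin{equation}\label{pair}
g_{y(1,\gamma)}(-j,\cdot)=S^j\,g_{x(1,\gamma)}(j,\cdot).
\end{equation}

\begin{thm}\label{main2}
Let $n\ge80$, let $M=\lceil n/4\rceil$, and let $\mu$ be any mask. Let $\T$ consist of the following $\lceil n/4\rceil+11$ directions:
\begin{itemize}
\item[(a)] $x(1,\gamma_i)$ and $y(1,\gamma_i)$ for $i=1,\dots,4$;
\item[(b)] $z(\alpha_l,\beta)$ for $l=0,\dots,M$, and $z(\alpha',\beta')$;
\item[(c)] $z(\alpha'',\beta'')$.
\end{itemize}
For almost every choice of the slopes in $[-1,1]$ and of $f\in\C^{n^3}$, every object $g$ and mask $\nu$ that fit the data satisfy $(g,\nu)=(af,b\mu)$ or $(g,\nu)=(a\wt f,b\wt\mu)$ for constants $a,b$.
\end{thm}

\begin{proof}
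Fix a direction $t$. The voxels of the central plane of its family project to single pixels. So, as $f$ varies, the $z$-transforms of $\mu f_t$ form a linear system containing the monomials of the pixels $(0,0),(1,0),(0,1)$. This system embeds the torus $(\C\setminus\{0\})^2$ in projective space. By Bertini's theorem \cite{Jou}, a general hyperplane section of a smooth irreducible complex surface is smooth and irreducible. Hence $\mu f_t$ is irreducible for almost every $f$.

For almost all slopes, each pixel value $f_t(c)$ is a nonzero linear form in $f$, because $D_p$ vanishes only at integers. (For the directions (a), note that each plane $y-x=j$, $j\in\Z_p$, contains a voxel with $x\neq0$ and a voxel with $y\ne0$.) We may thus assume that $f_t$ has full support, and that \eqref{system} holds.

We may also assume that the numbers $e^{2\pi\im s/p}$, where $s$ runs over the free slopes, and the values of $f$ and $\bar f$ are jointly algebraically independent over $\Q(\omega,\mu,\bar\mu)$. Let $K$ be generated over this field by the numbers $e^{2\pi\im s/p}$ belonging to (a) and (b). We shall use the following principle.
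\begin{itemize}
\item[(P)] Suppose that $(f,\bar f)$ solves a linear system in $2n^3$ unknowns, whose coefficients generate a field of transcendence degree $e$ over $K$. Then the system has rank at most $e$.
\end{itemize}
Indeed, if the rank is $r$, comparing transcendence degrees over $K$ gives $2n^3\le e+(2n^3-r)$.

Call a column index $j$ \emph{good} if $1\le|j|\le n-4$. All but seven indices are good. For good $j$ the plane $y-x=j$ contains at least four consecutive values of $x$. By Lemma \ref{planar}(i), the columns $j$ of two projections $f_{x(1,\gamma_i)},f_{x(1,\gamma_{i'})}$ then range over all pairs of vectors with equal sums. They do so independently for different $j$, since the planes are disjoint. The same holds for $\wt f$.

\emph{Step 1: two pairs in {\rm(a)} have a common type.} Call a pair $x(1,\gamma_i),y(1,\gamma_i)$ mixed if its two types differ. Substitute \eqref{system} into \eqref{pair}. For a mixed pair, one side is linear in $f$ and the other in $\bar f$. When the unknowns $\bar f$ are set to zero, these equations say that the columns of $f_{x(1,\gamma_i)}$ vanish.

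Two mixed pairs would therefore give a system of rank at least $(p-7)(2p-1)$. Its coefficients involve only $\rho$ and two ratios of the $\lambda_t$, so $e\le p^2+2$. This contradicts (P). Hence at least three pairs are unmixed, and two of them, say $i=1,2$, have the same type.

\emph{Step 2: the mask on the good columns.} Let $(\varphi,\kappa)$ be $(f,\mu)$ or $(\wt f,\wt\mu)$ according to this type. Let $\sigma_j$ be column $j$ of $\rho\kappa$, let $b_{ij}$ be column $j$ of $\varphi_{x(1,\gamma_i)}$, and let $S_i,\xi_i$ correspond to $\gamma_i$. Applying \eqref{pair} to both $g$ and $\varphi$ gives
\[
\sigma_{-j}=\epsilon_iB_{ij}\sigma_j,\qquad B_{ij}=\operatorname{diag}(S_i^jb_{ij})^{-1}S_i^j\operatorname{diag}(b_{ij}),\qquad i=1,2,
\]
with constants $\epsilon_i\ne0$. So $\sigma_j$ is an eigenvector of $B_{2j}^{-1}B_{1j}$, with an eigenvalue $\epsilon_2/\epsilon_1$ that does not depend on $j$.

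These matrices always fix the constant vector. We claim that $1$ is a simple eigenvalue for each good $j$, and is the only eigenvalue common to all good $j$. Dividing the characteristic polynomials by their known linear factor shows that this is a Zariski open condition on the $b_{ij}$, defined over $K$. The actual $b_{ij}$ form a generic point, over $K$, of the space of families with equal sums. So it is enough to check the claim at one point of that space.

Take every $b_{ij}$ to be the vector of ones. The eigenvalues are then $(\xi_1/\xi_2)^{jl}$, $l\in\Z_p$, and they are distinct. An exponent shared by $j=1,n-5,n-4$ is a multiple of $(n-5)(n-4)$ of modulus below $n$, so it is zero. This proves the claim.

Hence $\sigma_j$ is constant for good $j$. In particular, each good column of $\rho$ is a scalar multiple of a vector with entries in $K$.

\emph{Step 3: the whole mask.} Among the $M+1\ge21$ directions $z(\alpha_l,\beta)$, choose eleven of the same type. Let $(\varphi,\kappa)$ now refer to that type, and put $\tau=\rho\kappa$. The row sums of $g_{z(\alpha,\beta)}$ do not depend on $\alpha$. So, for each $c_2$,
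\begin{equation}\label{rows}
\lambda_t\sum_{c_1}\tau(c_1,c_2)\varphi_t(c_1,c_2)\quad\text{is the same for the eleven directions.}
\end{equation}

Row $c_2$ of $\varphi_t$ is $\Pi_ua_{c_2}$, where $a_{c_2}(x,z)=\sum_y\varphi(x,y,z)D_p(\beta z+c_2-y)$. For $z\ne0$ the $p\times n$ matrix $[D_p(\beta z+c_2-y)]_{c_2,y}$ is a Cauchy matrix up to invertible diagonal factors, so any $n$ of its rows are independent. Use the heights $z=1,\dots,22$ and Lemma \ref{planar}(i). On any set of at most $n$ rows, the eleven projections then range over all tuples with equal sums, independently from row to row.

Call a row \emph{flat} if $\tau$ is constant on it. On a non-flat row the eleven linear forms in \eqref{rows} are independent, as one sees by testing on vectors of sum zero. Hence the equations \eqref{rows} on $h\le n$ non-flat rows have rank $10h$.

On $n$ rows, their coefficients involve $p-7$ column scalars, $7n$ other values of $\tau$, and eleven $\lambda_t$. This is $9n+3<10n$ quantities. By (P), fewer than $n$ rows are non-flat, so a flat row exists. Rescale $\rho$ so that $\tau=1$ on it. Then the good columns of $\tau$ have entries in $K$. The sum of $\varphi_t$ over this row is nonzero and independent of $\alpha$, so the eleven $\lambda_t$ are equal.

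A non-flat row would now give ten independent equations whose coefficients involve only seven quantities outside $K$, contrary to (P). So every row is flat. Since every row meets a good column, $\rho$ has entries in $K$.

\emph{Step 4: conclusion.} Summing \eqref{system} over all pixels gives $\sum g=\lambda_t\sum_c\rho(c)h_t(c)$. The last sum is a linear form over $K$ in $f$ or in $\bar f$, in which the central voxel has a nonzero coefficient. So it is nonzero, and we may rescale $g$ so that $\sum g=1$. Then $\lambda_t\in K(f,\bar f)$ for the directions (b). By Proposition \ref{CT}, $g$ has values in $K(f,\bar f)$.

The direction (c) is generic over this field, so the proportionality in \eqref{system} for this direction holds identically in $w$. Let $(\varphi,\kappa)$ refer to its type. By Lemma \ref{monomial}, $g_t=w^{q_0}\sigma\varphi_t$, where $\sigma$ is a multiple of $\rho\kappa$. The exponents of $g_t$ lie in the square $|q|_\infty\le\lfloor n/2\rfloor(n-1)$, and those of $\varphi_t$ include its four corners. Hence $q_0=0$.

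By \eqref{slice}, the coefficients of $w^{(1,0)}$ in $g_t$ and $\varphi_t$ depend only on $c_1$, and the latter vanishes nowhere, since $f$ is generic. So $\sigma$ depends only on $c_1$. Using $w^{(0,1)}$, it also depends only on $c_2$, and is therefore constant. Thus $\nu$ is a multiple of $\kappa$, and all $z$-projections of $g-\sigma\varphi$ vanish. As at the end of the proof of Lemma \ref{identity}, this gives $g=\sigma\varphi$.
\end{proof}

\section{Conclusion and discussions}\label{sec:conclude}

The consistency of the projections of a single object is enough to calibrate the mask. Knowledge of the mask can therefore be dropped from the uniqueness theorem of \cite{F22}, while the number of patterns is lowered. What is lost is only the scale, the choice between $(f,\mu)$ and its twin, and the values at a bounded number of static pixels and their voxels. Example \ref{static-ex} shows that the last ambiguity does occur.

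For almost every object, Theorem \ref{main2} and Remark \ref{lower} place the minimum number of patterns between $\lfloor n/4\rfloor+1$ and $\lceil n/4\rceil+11$. Not knowing the phases, the mask and the exposures thus costs at most eleven patterns more than CT. The theorem includes the case $\mu\equiv1$, in which the true patterns are uncoded.

For arbitrary objects a factor of two remains between Theorem \ref{main1} and the lower bound. It enters through observation (G), where one extra direction pays for each unknown factor $\lambda_t$ of the CT set. We do not know whether it is necessary. The threshold $n_0$ given by our proof is very large, and we have not tried to optimize it or the exponent $9/10$. As in \cite{F22}, the exceptional null set in Theorem \ref{main1} depends on the object, and the directions are assumed known. Stability under noise and efficient joint reconstruction are not addressed here.

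\end{document}
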